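# THE SURFACE TERM IN THE MINIMAX RISK FOR FUNCTIONALS OF THE SPECTRAL DENSITY OF GAUSSIAN FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A centered stationary Gaussian field on $\mathbb Z^d$, $d\ge2$, is observed on a convex body dilated by a factor $n$. For smooth integral functionals of a positive spectral density of class $C^{d+7}$, we determine the term that follows the classical efficiency bound in the local minimax quadratic risk. It has relative order $1/n$ and is the integral over the boundary of an explicit surface tension, which can have either sign. One positive estimator of the spectral density attains it for all these functionals by plug-in. The sample variance misses it at every non-constant density, and no data taper attains even its order for all functionals and densities. When the tension is positive, the best convex window is its Wulff shape.

**Résumé.** Pour un champ gaussien stationnaire centré sur $\mathbb Z^d$, $d\ge2$, observé sur un convexe dilaté, nous calculons le second terme du risque quadratique minimax local pour les fonctionnelles intégrales régulières d'une densité spectrale strictement positive de classe $C^{d+7}$. Ce terme est une intégrale de surface explicite, et nous construisons un estimateur qui l'atteint.

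**AMS Subject Classification.** 62G20, 62M40, 62M15, 47B35.

*Keywords and phrases:* Second order efficiency, Gaussian fields, edge effect, Toeplitz matrices, Wulff shape.

## 1. INTRODUCTION

Local asymptotic normality gives a lower bound for the risk of estimators of a smooth functional of a spectral density. This was shown by Khas'minskii and Ibragimov [11] for Gaussian processes, and by Ludeña [14] for Gaussian fields observed on rectangles. She attained the bound with Guyon's unbiased periodogram [9] for linear functionals, and with tapered periodograms for linear and non-linear functionals when $d\le3$.

In this theory the boundary of the window is a source of bias, and many ways of removing that bias are known [2, 5, 8, 9, 15]. The lower bound itself does not see the boundary. It cannot rank the successful corrections, or say whether one window is better than another of the same size.

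We ask what the boundary costs when the best possible estimator is used. Let the window be the set of $N$ lattice points in $n\Omega$, where $\Omega$ is convex and has volume one. For $d\ge2$ and sufficiently smooth positive densities, we show that the optimal quadratic risk is, in a local minimax sense,

$$\frac1N\Big(\sigma^2(f)+\frac1n\int_{\partial\Omega}\gamma_f(\nu)\,dS+o\Big(\frac1n\Big)\Big).$$

Here $\sigma^2$ is the constant of [14], $\nu$ is the outer normal, and $\gamma_f$ is given in closed form by (2.3).

This phenomenon is particular to fields. In parametric problems, second order minimax corrections have relative order $1/N$ and depend on the size of the neighborhood (Levit [12]). For time series the boundary contributes at that same order; see Taniguchi [17] for the parametric higher order theory. For $d\ge2$ the boundary dominates. The resulting term also does not involve the radius of the smoothness class, unlike the nonparametric second order terms in [3, 7]. A second order comparison of exact and approximate information appears in [19] under infill asymptotics, which is a different regime. We know of no earlier second order minimax theorem for spectral functionals of fields on growing windows.

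Several tools are borrowed. The information is computed by differentiating a multidimensional strong Szegő theorem, of the kind due to Widom [18], Linnik [13] and Doktorskii [4]. We prove the uniform version needed for arbitrary convex windows by Kac's method [10]. The lower bound uses the van Trees inequality [6]. The estimator is Anderson's scoring estimator for linear covariance structures [1], with a growing number of lags.

Section 2 gives the lower bound and Section 3 an estimator that attains it. Section 4 treats periodogram based estimators and the choice of window. All proofs are in Section 5.

## 2. LOWER BOUNDS

Let $\mathcal T=(-\pi,\pi]^d$ be the torus, with $d\ge2$. Integrals over $\mathcal T$ are taken with respect to Lebesgue measure normalized to mass one. All functions on $\mathcal T$ are even. We write $u_k$ for the Fourier coefficients of $u$ and $\|u\|$ for its $L^2$ norm. The field is real, centered, stationary and Gaussian, with $EX_xX_{x+k}=f_k$.

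Let $\Omega\subset\mathbb R^d$ be compact and convex with volume one, and set

$$D=n\Omega\cap\mathbb Z^d,\qquad N=|D|\sim n^d,\qquad c_k=|D\cap(D-k)|.$$

We observe the vector $X=(X_x)_{x\in D}$. Its covariance matrix is $T(f)$, where $T(u)=(u_{x-y})_{x,y\in D}$.

The functionals considered are

$$\Phi(f)=\int H(f(\lambda),\lambda),$$

where $H(x,\lambda)$ is real, $C^\infty$ on $(0,\infty)\times\mathcal T$, and even in $\lambda$. They include the covariances and the Burg and Shannon entropies. Put

$$\psi=\partial_xH(f(\cdot),\cdot),\qquad v=f\psi,\qquad \sigma^2(f)=2\int v^2 .$$

In our normalization, $\sigma^2(f)$ is the bound of [14] for quadratic loss. We measure an estimator $\hat\Phi$ by its *excess risk*

$$R_n(\hat\Phi,f)=n\big[N\,E_f(\hat\Phi-\Phi(f))^2-\sigma^2(f)\big].\tag{2.1}$$

The geometry enters through

$$b(k)=\int_{\partial\Omega}\langle k,\nu\rangle_+\,dS=\frac12\int_{\partial\Omega}|\langle k,\nu\rangle|\,dS,\qquad \mathcal E(u,w)=\sum_k b(k)\,u_kw_k .$$

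For the unit cube, $b(k)=|k_1|+\dots+|k_d|$. Define

$$\kappa(f)=2\big[\mathcal E(v,v)-\mathcal E(\log f,v^2)\big]=\int_{\partial\Omega}\gamma_f(\nu)\,dS,\tag{2.2}$$

where

$$\gamma_f(\nu)=\sum_k|\langle k,\nu\rangle|\,\big[v_k^2-(\log f)_k\,(v^2)_k\big].\tag{2.3}$$

**Theorem 2.1.** *Let $d\ge2$, let $s\ge2$ be an integer, and let $f^0\in C^s(\mathcal T)$ be strictly positive. For every sufficiently small $\delta>0$,*

$$\liminf_{n\to\infty}\ \inf_{\hat\Phi}\ \sup_{\|f-f^0\|_{C^s}<\delta}R_n(\hat\Phi,f)\ \ge\ \kappa(f^0),$$

*where the infimum is over all estimators.*

The proof requires two terms of the Fisher information. The information at $f$ in the direction $h$ is $J_f(h,h)/2$, where

$$J_f(h,w)=\operatorname{Tr}\big[T(f)^{-1}T(h)T(f)^{-1}T(w)\big].$$

**Lemma 2.2.** *Let $f$ and $h$ range over a bounded set of real functions in $C^2(\mathcal T)$, with $f$ uniformly bounded away from zero. Put $u=h/f$. Then, uniformly,*

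$$J_f(h,h)=N\int u^2-n^{d-1}\big[\mathcal E(u,u)-\mathcal E(\log f,u^2)\big]+o(n^{d-1}).$$

## 3. SECOND ORDER EFFICIENT ESTIMATION

Fix an integer $s\ge d+7$ and a constant $B>1$, and let

$$\mathcal F=\{f:\ \|f\|_{C^s}\le B,\ f\ge1/B\}.$$

Let $V$ be the space of real even trigonometric polynomials with frequencies $|k|_\infty\le K$, where

$$K=\big\lfloor n^{(d-1)/(2d)}/\log n\big\rfloor .$$

For a positive continuous function $g$ and a symmetric matrix $M$, let $\Pi_gM$ be the element $u\in V$ that minimizes the Hilbert–Schmidt norm

$$\big\|T(g)^{-1/2}\,(M-T(u))\,T(g)^{-1/2}\big\|_{HS}.$$

It is unique for large $n$. The estimator is built in two steps:

$$\hat g=\Pi_1(XX^t),\qquad \tilde f=\Pi_{\hat g}(XX^t).$$

We set $\hat f=\tilde f$ if both $\hat g$ and $\tilde f$ take their values in $[1/(2B),2B]$, and $\hat f=1$ otherwise. Thus $\hat f$ is always a spectral density.

The coefficients of $\hat g$ are $c_k^{-1}\sum_xX_xX_{x+k}$. So Guyon's periodogram, truncated at lag $K$, is the first Fisher scoring step started from white noise, and $\tilde f$ is the second.

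**Theorem 3.1.** *Let $d\ge2$ and $s\ge d+7$. For every functional $\Phi$ of Section 2,*

$$\sup_{f\in\mathcal F}\big|R_n(\Phi(\hat f),f)-\kappa(f)\big|\longrightarrow0 .$$

A small $C^s$ ball about a positive function lies in some class $\mathcal F$, and $\kappa$ is continuous on that ball. The two theorems therefore give the exact constant.

**Corollary 3.2.** *If $d\ge2$, $s\ge d+7$ and $f^0\in C^s$ is strictly positive, then*

$$\lim_{\delta\to0}\ \liminf_{n\to\infty}\ \inf_{\hat\Phi}\ \sup_{\|f-f^0\|_{C^s}<\delta}R_n(\hat\Phi,f)=\kappa(f^0),$$

*and the same holds with $\limsup$ in place of $\liminf$.*

**Remark 3.3.** We do not claim that the condition $s\ge d+7$ is optimal.

**Remark 3.4.** For the Burg entropy $\int\log f$ we have $v=1$. Hence $\kappa=0$ for every admissible density and every convex window: at this order the boundary costs nothing. At white noise, $\kappa=2\mathcal E(\psi,\psi)$, which is positive unless $\psi$ is constant. The next proposition gives a case with $\kappa<0$.

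## 4. PERIODOGRAM BASED ESTIMATORS AND THE CHOICE OF WINDOW

For the variance $\Phi(f)=\int f$, the ordinary and the unbiased periodogram both give $S_n=N^{-1}\sum_xX_x^2$.

**Proposition 4.1.** *Let $\Phi(f)=\int f$, and let $f\in C^2$ be positive and non-constant. Then*

$$\lim_n R_n(S_n,f)=-2\mathcal E(f,f)\qquad\text{and}\qquad\kappa(f)<-2\mathcal E(f,f)<0.$$

For example, take the unit cube and $f_k=a^{|k_1|+\dots+|k_d|}$ with $0<a<1$. The gap between the two constants is

$$\frac{2d\,a^4}{1-a^4}\ \sigma^2(f).$$

Using $S_n$ thus amounts to discarding a layer of thickness $a^4/(1-a^4)$ along every face.

Tapering loses more. Let $(\omega_x)$ be any real weights supported in $D$, depending arbitrarily on $n$, with $\sum\omega_x^2=1$. The tapered periodogram estimates the covariance $f_k$ by

$$\hat r_k=\sum_x\omega_x\omega_{x+k}X_xX_{x+k}.$$

**Proposition 4.2.** *Let $d\ge2$. There is $c>0$ such that, for all large $n$ and every taper,*

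$$\max\big\{R_n(\hat r_0,1),\ R_n(\hat r_{e_1},1+\tfrac12\cos\lambda_1)\big\}\ \ge\ c\,n^{\min\{1,(d-1)/3\}}.$$

*Each excess risk here refers to the covariance being estimated.*

The excess risk is therefore unbounded even for $d=2,3$, where tapering is efficient to first order [14].

Finally, $\gamma_f$ does not depend on $\Omega$. By (2.2), choosing the window is an anisotropic isoperimetric problem.

**Corollary 4.3.** *Fix $\Phi$ and a positive $f\in C^{d+7}$, and let $\Omega$ range over convex bodies of volume one.*

*(i) If $\gamma_f>0$ on the unit sphere, the minimum of $\kappa(f)$ is $d\,|W|^{1/d}$, where*

$$W=\{x:\ \langle x,\nu\rangle\le\gamma_f(\nu)\ \text{for all unit }\nu\}.$$

*It is attained exactly by the translates of $|W|^{-1/d}W$.*

*(ii) If $\gamma_f(\nu)<0$ for some $\nu$, then $\kappa(f)$ is unbounded below.*

At white noise, $W$ is the Minkowski sum of segments $\sum_k\psi_k^2[-k,k]$, provided the frequencies of $\psi$ span $\mathbb R^d$. For instance, the best planar window for $f_{(1,0)}+f_{(0,1)}+f_{(1,1)}$ is then a hexagon.

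## 5. PROOFS

Constants $c,C$ may change from line to line. They do not depend on $n$, or on the functions within the classes considered. We begin by counting lattice points.

**Lemma 5.1.** *For $y_0=0,y_1,\dots,y_m\in\mathbb Z^d$,*

$$n^{1-d}\Big(N-\#\{x:\ x+y_j\in D\text{ for all }j\}\Big)\longrightarrow\int_{\partial\Omega}\max_j\langle y_j,\nu\rangle\,dS .$$

*In particular $n^{1-d}(N-c_k)\to b(k)$. Moreover, for all $k$ and $n\ge1$,*

$$N-c_k\le C|k|\,n^{d-1}.\tag{5.1}$$

**Proof of Lemma 5.1:** For $k\neq0$, put

$$\Delta_k(x)=1_D(x)-1_D(x+k),\qquad \mu_n^k=n^{1-d}\sum_x\Delta_k(x)\,\delta_{x/n}.$$

For smooth $\chi$, summation by parts and the divergence theorem give

$$\int\chi\,d\mu_n^k=n^{1-d}\sum_{x\in D}\Big[\chi\Big(\frac xn\Big)-\chi\Big(\frac{x-k}n\Big)\Big]\longrightarrow\int_{\partial\Omega}\chi\,\langle k,\nu\rangle\,dS.$$

The positive and negative parts of $\mu_n^k$ both have mass $n^{1-d}(N-c_k)$. By convexity, $N-c_k$ is the number of progressions $x+\mathbb Zk$ that meet $D$. Projected on $k^\perp$, these progressions have density $|k|$ per unit area. Hence

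$$\limsup_n n^{1-d}(N-c_k)\le|k|\operatorname{vol}_{d-1}(\Omega|k^\perp)=b(k).$$

Since $k\mapsto N-c_k$ is subadditive, the cases $k=\pm e_i$ imply (5.1).

It also follows that $\mu_n^k\to\langle k,\nu\rangle dS$ weakly. Every limit point of the positive parts dominates $\langle k,\nu\rangle_+dS$ and has mass at most $b(k)$. The positive parts therefore converge to $\langle k,\nu\rangle_+dS$.

With $\Delta_0=0$, the quantity to be evaluated is $n^{1-d}\sum_x\max_j\Delta_{y_j}(x)$. For a continuous partition of unity $(\chi_j)$, evaluated at $x/n$,

$$\sum_j\chi_j\Delta_{y_j}\ \le\ \max_j\Delta_{y_j}\ \le\ \sum_j\chi_j\Big[\Delta_{y_j}+\sum_i(\Delta_{y_i}-\Delta_{y_j})_+\Big].$$

Note that $(\Delta_{y_i}-\Delta_{y_j})(x)=\Delta_{y_i-y_j}(x+y_j)$. After summation and normalization, the left side tends to $\sum_j\int\chi_j\langle y_j,\nu\rangle dS$. The right side tends to the same quantity plus

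$$\sum_{i,j}\int\chi_j\langle y_i-y_j,\nu\rangle_+\,dS.$$

Now let $\chi_j$ tend in $L^1(dS)$ to the indicator of the set where $j$ is the first maximizer of $\langle y_j,\nu\rangle$. The additional term tends to zero, and the lemma follows. $\square$

**Proof of Lemma 2.2:** Identify a function $a$ on $\mathcal T$ with convolution by $(a_k)$ on $\ell^2(\mathbb Z^d)$. Let $P$ be the projection on $\ell^2(D)$ and $P^\perp=I-P$. Then $T(a)=PaP$, and

$$T(aa')-T(a)T(a')=PaP^\perp a'P.\tag{5.2}$$

By (5.1),

$$\|[P,a]\|_{HS}^2=2\sum_k(N-c_k)|a_k|^2\le Cn^{d-1}\|\nabla a\|_\infty^2.$$

For complex functions $a^1,\dots,a^m\in C^1$, with superscripts used as labels, define

$$\Lambda_n(a^1,\dots,a^m)=n^{1-d}\operatorname{Tr}\big[T(a^1\cdots a^m)-T(a^1)\cdots T(a^m)\big].$$

Telescoping with (5.2), and using the Leibniz rule for commutators, we obtain

$$|\Lambda_n|\le C\sum_{i<j}\|\nabla a^i\|_\infty\|\nabla a^j\|_\infty\prod_{l\ne i,j}\|a^l\|_\infty.\tag{5.3}$$

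From now on superscripts denote powers. Write $\Lambda_{n,m}(a)$ for the value of $\Lambda_n$ when all $m$ arguments equal $a$. If $a$ is a trigonometric polynomial, expanding the trace and applying Lemma 5.1 gives

$$\Lambda_{n,m}(a)\longrightarrow\sum_{k_1+\dots+k_m=0}a_{k_1}\cdots a_{k_m}\int_{\partial\Omega}\max_{0\le j\le m}\langle k_1+\dots+k_j,\nu\rangle\,dS.$$

Kac's identity [10] states that, for real $x_1,\dots,x_m$, the two expressions

$$\max_{0\le j\le m}(x_1+\dots+x_j)\qquad\text{and}\qquad\sum_{j=1}^m\frac{(x_1+\dots+x_j)_+}{j}$$

have the same average over all permutations of the $x_i$. Consequently

$$\Lambda_{n,m}(a)\longrightarrow\sum_{j=1}^{m-1}\frac1j\,\mathcal E(a^j,a^{m-j}).\tag{5.4}$$

By (5.3) and density, (5.4) holds uniformly on compact subsets of $C^1$, and so on bounded subsets of $C^2$.

Suppose also that $\|a\|_\infty\le r<1$. Then (5.3) gives $|\Lambda_{n,m}(a)|\le Cm^2r^{m-2}$, so we may sum the logarithmic series. Symmetrizing in $j$ and $m-j$ replaces the weight $1/(mj)$ by $1/(2j(m-j))$. Hence

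$$n^{1-d}\Big[\log\det T(1-a)-N\int\log(1-a)\Big]=\sum_m\frac{\Lambda_{n,m}(a)}m\longrightarrow\frac12\mathcal E\big(\log(1-a),\log(1-a)\big),$$

again uniformly.

Apply this to $1-a=(f+zh)/C_0$, with $C_0$ large and $z$ in a small complex disc. The functions of $z$ involved are holomorphic, so Cauchy's formula allows us to differentiate twice at $z=0$. The second derivative of the log determinant is $-J_f(h,h)$. Since

$$\log(f+zh)=\log f+zu-z^2u^2/2+O(z^3),$$

the lemma follows. $\square$

**Proof of Theorem 2.1:** If $\sigma^2(f^0)=0$, then $\kappa(f^0)=0$ and there is nothing to prove. Otherwise, solve for each $\lambda$ the differential equation

$$\partial_tf^{(t)}=(f^{(t)})^2\,\partial_xH(f^{(t)},\lambda),\qquad f^{(0)}=f^0.$$

The flow is smooth in time, in the initial value and in $\lambda$. So for small $\tau$ the path $(f^{(t)})_{|t|\le\tau}$ is continuous in $C^s$ and stays in the given ball.

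Let $v^{(t)}$ be the function $v$ associated with $f^{(t)}$. The tangent to the path is $f^{(t)}v^{(t)}$. Hence $\theta(t)=\Phi(f^{(t)})$ satisfies

$$\theta'(t)=\int(v^{(t)})^2=\sigma^2(f^{(t)})/2.$$

By Lemma 2.2, the Fisher information for $t$ is, uniformly,

$$\mathcal I_n(t)=\frac N2\theta'(t)-\frac{n^{d-1}}4\kappa(f^{(t)})+o(n^{d-1}).$$

Let $\mu$ be a smooth probability density supported in $(-\tau,\tau)$, with $\mathcal I(\mu)=\int\mu'^2/\mu<\infty$. The van Trees inequality [6] states that every estimator satisfies

$$\int\mu(t)\,E_{f^{(t)}}(\hat\Phi-\theta(t))^2dt\ \ge\ \frac{(\int\mu\theta')^2}{\int\mu\,\mathcal I_n+\mathcal I(\mu)}.$$

Because $d\ge2$, we have $\mathcal I(\mu)=o(n^{d-1})$. Put $m=\int\mu\theta'>0$ and $\bar\kappa=\int\mu(t)\kappa(f^{(t)})dt$. After multiplication by $N$, the right side equals

$$\frac{m^2}{m/2-\bar\kappa/(4n)+o(1/n)}=2m+\frac{\bar\kappa}n+o\Big(\frac1n\Big).$$

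Now $2m$ is exactly the $\mu$-average of $\sigma^2(f^{(t)})$. So the $\mu$-average of $R_n(\hat\Phi,f^{(t)})$ is at least $\bar\kappa-o(1)$, uniformly in $\hat\Phi$. Letting $\tau\to0$ completes the proof. $\square$

The next lemma shows that the direction $f^2\psi$ remains least favorable to the accuracy we need.

**Lemma 5.2.** *For $f\in\mathcal F$, $h=f^2\psi$ and every continuous $w$,*

$$\Big|J_f(h,w)-N\int\psi w\Big|\le Cn^{d-1}\|w\|.$$

**Proof of Lemma 5.2:** Write $T=T(f)$. Two applications of (5.2) give

$$T(h)=T\,T(\psi)\,T+PfP^\perp(f\psi)P+T\,P\psi P^\perp fP.\tag{5.5}$$

The first term contributes $\operatorname{Tr}[T(\psi)T(w)]=\sum_kc_k\psi_kw_k$ to $J_f(h,w)$. By (5.1) and the Cauchy–Schwarz inequality, this differs from $N\int\psi w$ by at most $Cn^{d-1}\|w\|$.

Both $PfP^\perp$ and $P\psi P^\perp$ have Hilbert–Schmidt norm $O(n^{(d-1)/2})$. For the other two terms of (5.5) it is therefore enough to prove

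$$\|P^\perp aP\,T^{-1}T(w)\|_{HS}\le Cn^{(d-1)/2}\|w\|\tag{5.6}$$

for $a$ in a bounded subset of $C^s$.

Let $\|M\|_{\rm row}$ be the largest Euclidean norm of a row of $M$. The shift by $k$ carries $N-c_k$ sites out of $D$, so

$$\|P^\perp aPM\|_{HS}\le\sum_k|a_k|(N-c_k)^{1/2}\|M\|_{\rm row}\le Cn^{(d-1)/2}\|M\|_{\rm row}.\tag{5.7}$$

Also $\|T(w)\|_{\rm row}\le\|w\|$, and

$$\|T(1/f)T(w)\|_{\rm row}\le\|w\|\sum_k|(1/f)_k|\le C\|w\|.$$

By (5.2),

$$T^{-1}=T(1/f)+T^{-1}PfP^\perp(1/f)P.$$

Insert this in (5.6). Apply (5.7) to the first resulting term, and to the factor $P^\perp(1/f)P\,T(w)$ of the second. The remaining factors are bounded in operator norm. This proves (5.6). $\square$

**Proof of Theorem 3.1:** Let $u^K$ denote the orthogonal projection of $u$ on $V$, and put

$$p=(2K+1)^d,\qquad\varepsilon=pN^{-1/2},\qquad\eta=\varepsilon^2+K^{d/2-s}.$$

We have $s(d-1)/(2d)>d/2+1$. With our choice of $K$, this gives

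$$K^{-s}=o(N^{-1/2}/n),\qquad \eta=o(1/n),\qquad\eta\le C\varepsilon.\tag{5.8}$$

For $f\in\mathcal F$ we have $\|f-f^K\|\le CK^{-s}$ and $\sum_{|k|_\infty>K}|f_k|\le CK^{d/2-s}$. By (5.1), $c_k\ge N/2$ for $|k|_\infty\le K$ and large $n$. Hence

$$J_f(w,w)\ge B^{-2}\|T(w)\|_{HS}^2\ge cN\|w^K\|^2.\tag{5.9}$$

Write $T=T(f)$ and $Y=XX^t-T$. For deterministic real symmetric matrices, the standard facts on Gaussian quadratic forms are

$$\|\operatorname{Tr}(AY)\|_{L^q}\le C_q\|A\|_{HS},\qquad E\prod_{i=1}^3\operatorname{Tr}(A_iY)=8\operatorname{Tr}(A_1TA_2TA_3T).\tag{5.10}$$

*Step 1: dependence on the weight.* Let $\mathcal J_g$ be the operator on $V$ that represents $J_g$ in the $L^2$ scalar product. The normal equations give

$$\int w\,\Pi_gM=\operatorname{Tr}(A_w(g)M),\qquad A_w(g)=T(g)^{-1}\,T(\mathcal J_g^{-1}w^K)\,T(g)^{-1}.$$

For complex $g$ uniformly close to $f$, we have $\|\mathcal J_g-\mathcal J_f\|_{op}\le CN\|g-f\|_\infty$. By (5.9), there is thus $c_0\in(0,1/(2B))$ such that $g\mapsto A_w(g)$ is holomorphic on the ball $\|g-f\|_\infty<2c_0$, where it satisfies

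$$\|A_w(g)\|_{HS}\le CN^{-1/2}\|w\|.\tag{5.11}$$

Take $m=2d+2$. For $\|e\|_\infty\le c_0$, Cauchy's estimates give

$$A_w(f+e)=\sum_{j<m}A_w^{(j)}(e,\dots,e)+O\big(\|e\|_\infty^mN^{-1/2}\|w\|\big)\tag{5.12}$$

in Hilbert–Schmidt norm. Here $A_w^{(j)}$ is a $j$-linear map on continuous functions, of norm at most $C_jN^{-1/2}\|w\|$.

*Step 2: inserting the pilot.* Let $\phi^k(\lambda)=\cos\langle k,\lambda\rangle$ and $e=\hat g-f=\sum_ke_k\phi^k$. For $|k|_\infty\le K$, the coefficient $e_k$ has the form $\operatorname{Tr}(AY)$ with $\|A\|_{HS}\le CN^{-1/2}$. For the other $k$ it equals $-f_k$. So

$$\sum_k\|e_k\|_{L^q}\le C_q\varepsilon.$$

The event $G=\{\|e\|_\infty\le c_0\}$ therefore fails with probability $O(\varepsilon^q)$ for every $q$. Write $Z\lesssim a$ when $\|Z1_G\|_{L^q}\le C_qa$ for every $q$, uniformly over $\mathcal F$.

Expand each copy of $e$ in (5.12) in the functions $\phi^k$. Hölder's inequality and (5.10) yield

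$$\operatorname{Tr}\big(A_w^{(j)}(e,\dots,e)Y\big)\lesssim\varepsilon^jN^{-1/2}\|w\|.$$

This step needs no independence between $e$ and $Y$. Since $\|Y\|_{HS}\lesssim N$ and $\varepsilon^{2d}N\le C$, the remainder in (5.12) contributes $\lesssim\varepsilon^2N^{-1/2}\|w\|$. In the term $j=1$, the frequencies $|k|_\infty>K$ contribute $\lesssim K^{d/2-s}N^{-1/2}\|w\|$. Thus, for deterministic $w$,

$$\int w\,\Pi_{\hat g}Y-L_w-Q_w\ \lesssim\ \eta N^{-1/2}\|w\|,\tag{5.13}$$

where

$$L_w=\int w\,\Pi_fY=\operatorname{Tr}(A_w(f)Y),\qquad Q_w=\sum_{|k|_\infty\le K}e_k\operatorname{Tr}\big(A_w^{(1)}(\phi^k)Y\big).$$

*Step 3: expansion of the functional.* Since $\Pi_gT(u)=u$ for $u\in V$, on $G$ we can write

$$z:=\tilde f-f=\Pi_{\hat g}Y+\beta,\qquad\beta=\Pi_{\hat g}T(f-f^K)-(f-f^K).$$

By (5.11), $\|\beta\|\le CK^{-s}$ and $\|\beta\|_\infty\le CK^{d/2-s}$. Put $\zeta=\Pi_fY$. Applying (5.13) with $w=\phi^k$ gives

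$$\|\zeta\|\lesssim\sqrt{p/N},\qquad\|z-\zeta\|\lesssim\varepsilon\sqrt{p/N}+K^{-s},\qquad\|z\|_\infty\lesssim\varepsilon.\tag{5.14}$$

Let $G'=G\cap\{\|z\|_\infty\le c_0\}$. This event also fails with probability $O(\varepsilon^q)$ for every $q$, and on it $\hat f=\tilde f$.

Put $\psi'=\partial_x^2H(f(\cdot),\cdot)$. On $G'$, Taylor's formula reads

$$\Phi(\hat f)-\Phi(f)=\int\psi z+\frac12\int\psi'z^2+O(\|z\|_\infty\|z\|^2).$$

We use (5.13), (5.14) and the identity $\varepsilon p/N=\varepsilon^2N^{-1/2}$ to obtain

$$\Phi(\hat f)-\Phi(f)=L_\psi+Q+\rho,\qquad Q=Q_\psi+\frac12\sum_{|k|_\infty\le K}L_{\phi^k}L_{\psi'\phi^k},$$

with

$$\|\rho\|_{L^2}\le C(\eta N^{-1/2}+K^{-s})=o(N^{-1/2}/n).$$

The complement of $G'$ does not affect this bound, because $\Phi(\hat f)$ is bounded while $L_\psi$ and $Q$ have bounded moments.

The variable $Q$ is a sum of $2p$ products $\operatorname{Tr}(AY)\operatorname{Tr}(A'Y)$, in which $\|A\|_{HS}$ and $\|A'\|_{HS}$ are at most $CN^{-1/2}$. So $\|Q\|_{L^2}\le Cp/N$. Moreover

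$$\|A_\psi(f)\|_{op}\le C\|\mathcal J_f^{-1}\psi^K\|_\infty\le C\sqrt p/N.$$

The third moment formula in (5.10) then gives $|E\,L_\psi Q|\le Cp^{3/2}/N^2$. As $p^2/N=o(1/n)$, we conclude that

$$N\,E_f(\Phi(\hat f)-\Phi(f))^2=N\,EL_\psi^2+o(1/n).\tag{5.15}$$

*Step 4: the linear term.* From the definition of $A_\psi(f)$,

$$N\,EL_\psi^2=2N\int\psi^K\mathcal J_f^{-1}\psi^K=2\max_{w\in V}\Big[2\int\psi w-\frac{J_f(w,w)}N\Big].$$

Let $h=f^2\psi$ and write $w=h+y$. The bracket becomes

$$\Big[2\int v^2-\frac{J_f(h,h)}N\Big]+\Big[2\Big(\int\psi y-\frac{J_f(h,y)}N\Big)-\frac{J_f(y,y)}N\Big].$$

By Lemma 2.2, the first part is $\int v^2+\kappa(f)/(2n)+o(1/n)$.

In the second part, $y^K$ ranges over $V$, while $y-y^K=h^K-h$ has norm $O(K^{-s})$. By Lemma 5.2 and (5.9), this part is at most

$$\frac Cn\big(\|y^K\|+K^{-s}\big)-c\|y^K\|^2\le C\big(n^{-2}+K^{-s}/n\big).$$

At $y^K=0$ it is at least $-C(K^{-s}/n+K^{-2s})$. Its maximum is therefore $o(1/n)$. Hence

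$$N\,EL_\psi^2=\sigma^2(f)+\kappa(f)/n+o(1/n)$$

uniformly over $\mathcal F$. Together with (5.15), this proves the theorem. $\square$

**Proof of Proposition 4.1:** We have $N\operatorname{Var}S_n=2N^{-1}\sum_kc_kf_k^2$. Lemma 5.1 and dominated convergence give the stated limit. Here $v=f$, so

$$-2\mathcal E(f,f)-\kappa(f)=2\big[\mathcal E(\log f,f^2)-2\mathcal E(f,f)\big].$$

The formula $|y|=\pi^{-1}\int_{\mathbb R}(1-\cos ty)\,t^{-2}dt$ shows that

$$\mathcal E(u,w)=\frac1{4\pi}\int_{\partial\Omega}\int_{\mathbb R}\int_{\mathcal T}\big(u(\cdot+t\nu)-u\big)\big(w(\cdot+t\nu)-w\big)\,\frac{dt}{t^2}\,dS.$$

For distinct positive numbers $x,y$, the logarithmic mean is smaller than the arithmetic mean. Equivalently,

$$(\log x-\log y)(x^2-y^2)>2(x-y)^2.$$

So both inequalities of the proposition hold, unless $f$ is invariant under translation along $dS$-almost every normal $\nu$. These normals span $\mathbb R^d$, so this would force $f$ to be constant. $\square$

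**Proof of Proposition 4.2:** Let $M$ be the maximum in the statement. Set

$$u_x=\sqrt N|\omega_x|,\qquad a=\frac1N\sum_{x\in D}(u_x^2-1)^2,\qquad\beta=\frac12\sum_x(\omega_{x+e_1}-\omega_x)^2.$$

At white noise, $N\operatorname{Var}\hat r_0=2+2a$. Hence $M\ge2an$, and we may assume that $a$ is smaller than any fixed constant.

At most $2aN$ sites of $D$ have $u_x\le1/2$. At least $cn^{d-1}$ lattice lines parallel to $e_1$ contain $cn$ or more sites of $D$. On at least half of these lines, the number of sites with $u_x\le1/2$ is at most $Can$. On such a line, $u$ rises from $0$ to more than $1/2$ within $Can+1$ steps. The Cauchy–Schwarz inequality gives

$$\beta\ge\frac1{2N}\sum_x(u_{x+e_1}-u_x)^2\ge\frac c{n(1+an)}\ge\frac c{n(1+M)}.\tag{5.16}$$

Next, $E_f\hat r_{e_1}=(1-\beta)f_{e_1}$ for every $f$. At $f=1+\frac12\cos\lambda_1$, the squared bias is therefore $\beta^2/16$. The Cramér–Rao inequality in the direction $f^2\cos\lambda_1$, together with Lemma 2.2, gives

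$$N\operatorname{Var}\hat r_{e_1}\ge(1-\beta)^2\big(\sigma^2(f)-C/n\big).$$

Consequently

$$M\ge n\big(N\beta^2/16-C\beta-C/n\big)\ge nN\beta^2/32-C.$$

With (5.16) we obtain $(M+C)(1+M)^2\ge cn^{d-1}$, which proves the proposition. $\square$

**Proof of Corollary 4.3:** Part (i) is the classical Wulff argument [16, Chap. 7]. The support function $h_W$ is at most $\gamma_f$, with equality at almost every normal of $\partial W$. By Minkowski's first inequality,

$$\kappa(f)\ge\int_{\partial\Omega}h_W(\nu)\,dS\ge d\,|W|^{1/d}.$$

Equality holds throughout exactly when $\Omega$ is homothetic to $W$.

For (ii), take a circular cylinder with axis $\nu$, height $t$ and base area $1/t$. Its lateral area tends to zero with $t$. Since $\gamma_f$ is even and bounded, $\kappa(f)=2\gamma_f(\nu)/t+o(1)\to-\infty$. $\square$
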